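# When Can Feedback Compute the Stochastic Integral? Single-Trajectory Rates for the Stochastic LQR Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive dynamic programming (ADP) for the stochastic linear quadratic regulator (LQR) has error $O(h)$ in the sampling period $h$ once its data matrices are replaced by their expectations. We ask when a single trajectory of fixed length can give the same accuracy. For plants with control-dependent noise, the usual limit for estimating a noise intensity suggests an error of order $\sqrt h$. We show that linear feedback between samples can break this limit, by making the plant compute the Itô integral that the Euler–Maruyama sum misses. For almost every plant, the rate $h$ is attainable exactly when there are infinitely many pairs of an input direction and a direction that it leaves free of noise. Otherwise $\sqrt h$ is optimal, even for adaptive experiments with bounded gains. With $m$ inputs and $m$ noise sources, the slow plants have positive measure if and only if $m\in\{1,2,4,8\}$.

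## 1. Introduction

Data-driven policy iteration (PI) learns the optimal controller of an unknown linear stochastic system from the state and the realized input noise (Jiang and Jiang, 2011; Bian et al., 2016). Its equations contain stochastic integrals, which must be approximated from samples. Cao et al. (2024) showed, under a contraction assumption, that Euler–Maruyama sums lead to an error $O(h)$ in the learned value matrix. Their bound concerns expected data matrices, and thus an unlimited number of repetitions.

The identity behind PI holds path by path, so one may hope to do without repetitions. However, for a scalar Itô process $y$,
$$
2\int_0^T y\,dy-2\sum_j y(t_j)\,\Delta_jy=\sum_j(\Delta_jy)^2-[y]_T .
$$
The right side is the error of the realized variance, which has order $\sqrt h$. This order is optimal for estimating an elliptic diffusion coefficient on a fixed interval (Genon-Catalot and Jacod, 1993; Gobet, 2001).

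The ADP experiment has an additional resource: the feedback $u=-Kx+e$ keeps acting between samples. Consider $dx=u\,dt+g\,u\,dW$ in $\mathbb R^2$, with $x(0)=0$, a scalar Brownian motion $W$ and unknown $g$. Held inputs reveal $g^2$ only to order $\sqrt h$. The affine feedback $u=(1,-x_1)^\top$ gives $dx_2=-x_1\,dx_1$, and therefore
$$
x_1(h)^2+2x_2(h)=g^2h .
$$
One sample now determines $g^2$ exactly. We determine how far this effect extends. Our contributions are as follows.

- We construct a learner that finds the optimal value matrix and gain with error $O_P(h)$ from one trajectory, under an algebraic condition on the noise (Theorem 2).
- Under a second condition, we prove that no adaptive experiment with bounded gains improves on $\sqrt h$. Without feedback between samples, this bound holds for every noisy plant (Theorem 3).
- We show that the two conditions cover almost every plant (Theorem 4). Which one applies is governed by the topology of nonsingular bilinear maps (Corollary 1).

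Higher-order discretization errors are known for deterministic integral reinforcement learning (Cao and Pan, 2024) and for equations built on exact transition laws (Zhu et al., 2025). Yao and Zhu (2026) give finite-sample bounds for additive noise. Closest to our setting, Liu and Wang (2026) estimate multiplicative noise from one trajectory with error $O_P(L^{-1/2}+h)$, where $L$ is at most the number of samples. The last three works hold the input between samples. For degenerate diffusions, Gloter and Yoshida (2020) obtain a fast rate for the drift of a noiseless coordinate, while the diffusion parameter keeps the square-root rate. Our feedback creates a nearly noiseless coordinate whose drift is the diffusion parameter. The Itô identity involved is familiar from the replication of variance contracts (Neuberger, 1994).

Section 2 states the problem. Section 3 studies the error within a sampling period, and Section 4 derives the learning rates. Section 5 classifies the plants, and Section 6 concludes.

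**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $M^+$ is the pseudoinverse, and $\mathbf e_i$ are the coordinate vectors. We write $t_j=jh$ and $\Delta_jw=w(t_{j+1})-w(t_j)$. The Hellinger distance between finite measures is given by $d_H(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Positive constants $c,C$ do not depend on $h$.

## 2. Problem Formulation

We take the model of Cao et al. (2024) with control-dependent noise only:
$$
dx=(Ax+Bu)\,dt+B\,dw,\qquad dw=U(u)\,dW,\qquad U(u)=[G_1u,\dots,G_qu]. \tag{1}
$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $x(0)$ is fixed, and $W$ is a standard Brownian motion in $\mathbb R^q$. The plant $(A,B,G)$, with $G=(G_1,\dots,G_q)$, is unknown. We regard $G$ as a bilinear map and set
$$
G(u,\nu)=(\nu^\top G_iu)_{i\le q},\qquad p_G(u,\nu)=\|G(u,\nu)\|^2 .
$$
Thus $p_G(u,\nu)$ is the variance rate of $\nu^\top w$ under the input $u$. For $S\in\mathbb R^{q\times q}$, the tuple $SG$ represents the map $S\,G(u,\nu)$. For orthogonal $S$ we call it a rotation of $G$.

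The cost is $\mathbb E\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$. Let $\Sigma_P=\sum_iG_i^\top B^\top PBG_i$, which depends on $G$ only through $p_G$, and linearly so. Put
$$
\mathcal L_KP=(A-BK)^\top P+P(A-BK)+K^\top\Sigma_PK .
$$
A gain $K$ is *admissible* if it is mean-square stabilizing. Equivalently, the spectrum of $\mathcal L_K$ lies in the open left half-plane. In that case $-\mathcal L_K^{-1}$ preserves positive semidefiniteness.

**Assumption 1.** The pair $(A,B)$ is controllable, $B$ has rank $m$, and $G\ne0$. The dimensions, the weights $Q,R\succ0$ and an admissible gain $K_{\rm init}$ are known.

The Riccati equation
$$
\mathcal T_P:=A^\top P+PA+Q-PB(R+\Sigma_P)^{-1}B^\top P=0 \tag{2}
$$
then has a unique solution $P^*\succ0$. The gain $K^*=(R+\Sigma_{P^*})^{-1}B^\top P^*$ is admissible and optimal, and exact PI from any admissible gain converges to $(P^*,K^*)$ (Kleinman, 1969; McLane, 1971; Bian et al., 2016).

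**Definition 1 (Learner and rate).** Fix $T,\bar K>0$ and a nonzero real polynomial $\pi$ with $\pi(0)=0$. A *learner* observes $(x(t_j),w(t_j))$ for $t_j\le T$ along one trajectory. On $[t_j,t_{j+1})$ it applies
$$
u(t)=-K_jx(t)+e_j(t),\qquad \|K_j\|\le\bar K,\qquad \pi(d/dt)\,e_j=0. \tag{3}
$$
It chooses $K_j,e_j$ from past samples, possibly at random, and finally returns $(\hat P,\hat K)$. It has *rate $r(h)$* at a plant if
$$
\|\hat P-P^*\|+\|\hat K-K^*\|=O_P(r(h))
$$
along every sequence $h\to0$ and every sequence of true plants converging to that plant.

Knowledge of $w$ is the standing assumption of this ADP scheme, and here only its samples are known. The class (3) includes held random inputs and sums of sinusoids at fixed frequencies, with arbitrary amplitudes. We address three questions.

- **Q1:** When can feedback remove the computational error within a sampling period?
- **Q2:** Which rates follow for $P^*$ and $K^*$?
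- **Q3:** Which plants have which rate?

## 3. Computational Error Analysis

The answer to **Q1** depends on the zeros of $G$.

**Definition 2 (Quiet pair).** A *quiet pair* is a pair of unit vectors $z=(u,\nu)$ with $G(z)=0$. Let $Z(G)$ be the set of quiet pairs. The derivative of $G$ at $z$ is
$$
J_z(\xi,\eta)=G(\xi,\nu)+G(u,\eta).
$$
Its kernel contains $(u,0)$ and $(0,\nu)$. We call $G$ *rigid* if these two vectors span the kernel at every quiet pair.

If $Z(G)$ is empty, $G$ is rigid. The quiet pairs of a rigid $G$ are isolated, and hence finite in number. Further kernel vectors give useful feedback laws, even when they are known only approximately.

**Lemma 1 (Integration by feedback).** Consider a block of $N$ periods with $c\le Nh\le T$. Let the plant, the initial state of the block, $u_0,\nu,\xi,\eta\in\mathbb R^m$ and $L\in\mathbb R^{m\times n}$ be bounded. Suppose
$$
G(u_0,\nu)=O(h),\qquad G(u_0,\eta)+G(\xi,\nu)=O(\sqrt h),\qquad LB-I=O(\sqrt h).
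$$
On each period apply $u(t)=u_0+\xi\eta^\top L\,(x(t)-x(t_j))$. Then
$$
\frac1{Nh}\sum_j\Big[(\eta^\top\Delta_jw)^2+2\nu^\top\Delta_jw\Big]=p_G(u_0,\eta)+O_{L^2}(h). \tag{4}
$$

*Proof.* The Burkholder–Davis–Gundy and Gronwall inequalities bound $x$ and $u$ in every $L^p$, uniformly in $h$. On $[t_j,t_{j+1}]$ put $y(t)=\eta^\top(w(t)-w(t_j))$. By (1), $u=u_0+\xi y+\varrho$, where
$$
\varrho=\xi\eta^\top\Big[(LB-I)(w(t)-w(t_j))+L\int_{t_j}^t(Ax+Bu)\,ds\Big].
$$
Thus $y=O_{L^4}(\sqrt h)$ and $\varrho=O_{L^4}(h)$. By Itô's formula, the $j$-th summand of (4) equals
$$
\int_{t_j}^{t_{j+1}}p_G(u,\eta)\,dt+2\int_{t_j}^{t_{j+1}}\big[y\,G(u,\eta)+G(u,\nu)\big]^\top dW .
$$
The bracket is
$$
G(u_0,\nu)+y\,[G(u_0,\eta)+G(\xi,\nu)]+y\,G(u-u_0,\eta)+G(\varrho,\nu)=O_{L^2}(h).
$$
By the Itô isometry, the stochastic integrals sum to $O_{L^2}(h)$. Moreover,
$$
p_G(u,\eta)=p_G(u_0,\eta)+2y\,G(u_0,\eta)^\top G(\xi,\eta)+O_{L^2}(h).
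$$
The integrals $\int_{t_j}^{t_{j+1}}y\,dt$ are martingale differences of size $O_{L^2}(h^{3/2})$. Their sum is also $O_{L^2}(h)$. ∎

For rigid $G$ we show that no such cancellation is possible. Following Gobet (2001), we represent the score by Malliavin integration by parts. The additional difficulty is that the learner may steer the input toward a quiet pair, where ellipticity fails.

For $\theta\in[1,2]$ and $s\in[0,1]$, consider
$$
u(s)=\bar u(s)+\int_0^s\kappa(s-t)\,d\omega(t),\qquad d\omega=\theta\,U(u)\,dW,\qquad Y_\theta=\int_0^1\psi(1-s)\otimes d\omega(s). \tag{5}
$$
Here $U$ is any linear matrix-valued map and $\psi(s)=e^{\Lambda s}\mathbf e_1\in\mathbb R^d$. The entries of $\bar u$ and $\kappa$ are linear combinations of those of $\psi$, and we measure them by the norm of their coefficients. We call $(\Lambda,\bar u,\kappa,U)$ a *model*.

The process $\int_0^s\psi(s-t)\otimes d\omega(t)$ solves an SDE with affine coefficients, and so does the system formed with its parameter derivatives. Hence $Y_\theta$ is a smooth function of $\theta$ and the model, with values in each Malliavin–Sobolev space $\mathbb D^{k,p}$ (Nualart, 2006, §2.2). Write $\gamma=\langle DY_\theta,DY_\theta\rangle$ for its Malliavin matrix.

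**Lemma 2 (Comparison with a reference model).** Take a bounded sequence of models indexed by $h\to0$. Suppose each is within $O(h^{1/4})$ of a reference model with Malliavin matrix $\gamma^0$, and that $(\gamma^0)^{-1}$ is bounded in every $L^p$, uniformly in $h$ and $\theta$. Then the laws of $Y_1$ and $Y_{1+\tau}$ are within Hellinger distance $C(\tau+h)$ for $0<\tau\le1$.

*Proof.* The matrix $\Xi=(\gamma^0)^{-1}\gamma$ equals $I+O(h^{1/4})$ in every $L^p$. Choose smooth compactly supported functions $\varphi$ and $\Phi$ of a matrix, such that $0\le\varphi\le1$, $\varphi=1$ near $I$, and $\Phi(M)=M^{-1}$ on the support of $\varphi$. Put
$$
\chi=\varphi(\Xi),\qquad v=\sum_i\big(\Phi(\Xi)(\gamma^0)^{-1}\partial_\theta Y\big)_i\,DY_i .
$$
Then $\chi$, $\partial_\theta\chi$ and $v$ are bounded in $\mathbb D^{1,p}$ for every $p$. On $\{\chi\neq0\}$ we have $\langle DY,v\rangle=\partial_\theta Y$.

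Define the measure $\mu_\theta(F)=\mathbb E[\chi^2F(Y_\theta)]$. It is dominated by the law of $Y_\theta$, and its missing mass is at most $C\,\mathbb E\|\Xi-I\|^8=O(h^2)$. It is therefore within Hellinger distance $O(h)$ of that law. For $F\in C_b^1$, duality with the Skorokhod integral $\delta$ gives
$$
\partial_\theta\mu_\theta(F)=\mathbb E\Big[F(Y_\theta)\,\chi\,\big(2\partial_\theta\chi+\chi\,\delta(v)-2\langle D\chi,v\rangle\big)\Big].
$$
Hence $|\partial_\theta\mu_\theta(F)|\le C\mu_\theta(F^2)^{1/2}$.

Let $\bar\mu=\tau^{-1}\int_1^{1+\tau}\mu_\theta\,d\theta$. Integration and the Cauchy–Schwarz inequality give $|\mu_\theta(F)-\bar\mu(F)|\le C\tau\,\bar\mu(F^2)^{1/2}$ for $\theta\in[1,1+\tau]$. By the Riesz theorem, $\mu_\theta=(1+g)\bar\mu$ with $\|g\|_{L^2(\bar\mu)}\le C\tau$. Thus $d_H(\mu_\theta,\bar\mu)\le C\tau$, and the triangle inequality finishes the proof. ∎

**Theorem 1 (Information in one period).** Let $G\ne0$ be rigid. Fix a state $x(t_j)$ and an input of the form (3). For all small $h$, the laws of $(x(t_{j+1}),\Delta_jw)$ under $(A,B,G)$ and $(A,B,(1+\tau)G)$ are within Hellinger distance $C(\tau+h)$ for $0<\tau\le1$. The bound is uniform in $x(t_j)$, $K_j$ and $e_j$.

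*Proof.* Take $t_j=0$ and write $K=K_j$, $A_K=A-BK$. Let $\bar x,\bar u$ be the state and input without noise, so that
$$
x(t)=\bar x(t)+\int_0^te^{A_K(t-t')}B\,dw(t').
$$
Multiply $\pi$ by the characteristic polynomial of $A_K$. The resulting linear ODE, of order $d=n+\deg\pi$, is solved by the constants and by the entries of $\bar u$ and $e^{A_Kt}$.

Rescale time by $t=hs$ and put $\omega(s)=h^{-1/2}(w(hs)-w(0))$. Let $\psi_0,\dots,\psi_{d-1}$ solve the rescaled ODE with $\psi_a^{(b)}(0)=\delta_{ab}$. Then $\psi'=\Lambda\psi$ with $\Lambda$ bounded, and $\psi_a\to s^a/a!$ uniformly in $K$. Under $\theta G$ we obtain (5), with
$$
\kappa(s)=-\sqrt h\,Ke^{A_Khs}B=O(\sqrt h).
$$
The observation is an affine function of $Y_\theta$ that does not depend on $\theta$. It suffices to bound the distance for $Y_\theta$.

If the theorem failed, the ratio $d_H/(\tau+h)$ would tend to infinity along a sequence with $h\to0$. We may therefore take such a sequence and pass freely to subsequences. If $\bar u=0$, then $Y_\theta=0$. Otherwise, linearity lets us assume that $\|\bar u\|=1$ and that $\bar u$ converges to a nonzero polynomial $u_\infty$.

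*Case 1: $U(u_\infty(s))$ has rank $m$ for some $s$.* It then has rank $m$ for all but finitely many $s$. Take the reference model with $\kappa=0$. Its Malliavin matrix is
$$
\theta^2\int_0^1\psi(1-s)\psi(1-s)^\top\otimes U(\bar u(s))U(\bar u(s))^\top ds .
$$
This is deterministic and has a positive definite limit, so Lemma 2 applies.

*Case 2: $U(u_\infty(s))$ always has rank below $m$.* Since $Z(G)$ is finite, $u_\infty=f_\infty u_0$ for a nonzero scalar polynomial $f_\infty$ and a quiet pair $(u_0,\nu_0)$. Write $u=u^1u_0+u^2$ and $\omega=\omega^1+\omega^2\nu_0$, with $u^2\perp u_0$ and $\omega^1\perp\nu_0$. In orthonormal coordinates,
$$
d\omega^1=\theta\,(u^1U_0+U_1(u^2))\,dW,\qquad d\omega^2=\theta\,G(u^2,\nu_0)^\top dW,
$$
where $U_0^\top\eta=G(u_0,\eta)$ for $\eta\perp\nu_0$, and $U_1$ is linear. Let $\Pi$ be the orthogonal projection onto $\ker U_0$. Rigidity says that
$$
U_0\text{ has full row rank},\qquad \|\Pi\,G(\xi,\nu_0)\|\ge c\|\xi\|\quad\text{for }\xi\perp u_0. \tag{6}
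$$
Split $\kappa$ into the corresponding blocks, and set $\rho=\|\bar u^2\|+\|\kappa^{21}\|$, which tends to $0$.

If $\rho=0$, then $(u^2,\omega^2)$ solves a closed homogeneous equation and vanishes. The model for $(u^1,\omega^1)$ is handled as in Case 1, because $f_\infty U_0$ has full row rank almost everywhere.

If $\rho>0$, divide $u^2$ and $\omega^2$ by $\rho$. This preserves $d_H$ and gives a bounded model with mean input $(f,g)=(\bar u^1,\bar u^2/\rho)$. Its kernel and noise map are
$$
\begin{bmatrix}\kappa^{11}&\rho\kappa^{12}\\ k&\kappa^{22}\end{bmatrix},\qquad
\begin{bmatrix}u^1U_0+\rho\,U_1(u^2)\\ G(u^2,\nu_0)^\top\end{bmatrix},
$$
where $k=\kappa^{21}/\rho$ and $\|g\|+\|k\|=1$.

Suppose first that $\|\bar u^2\|\ge h^{1/4}$. The new kernel is then $O(h^{1/4})$, and $g$ tends to a nonzero polynomial $g_\infty$. By (6), the limiting noise matrix has rank $m$ wherever $f_\infty\ne0$ and $g_\infty\ne0$. The argument of Case 1 applies again.

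There remains the case $0<\rho=O(h^{1/4})$. For the reference model, drop $\rho U_1$ and every kernel block except $k$. In this model
$$
d\omega^1=\theta fU_0\,dW,\qquad u^2(s)=g(s)+\theta\int_0^sk(s-t)f(t)U_0\,dW(t).
$$
The block of $\gamma^0$ belonging to $\omega^1$ is deterministic and uniformly positive definite. Neither $\omega^1$ nor $u^2$ depends on $\Pi W$. The derivative of $\int\psi(1-s)\,d\omega^2$ with respect to $\Pi W$ is therefore $\theta\psi(1-s)(\Pi G(u^2(s),\nu_0))^\top$. Taking a Schur complement and using (6), we get
$$
\det\gamma^0\ge c\det\mathcal M,\qquad \mathcal M=\int_0^1\psi(1-s)\psi(1-s)^\top\|u^2(s)\|^2ds .
$$
All moments of $\gamma^0$ and $\mathcal M$ are bounded. By Nualart (2006, Lemma 2.3.1), uniform inverse moments follow once we show, for every integer $l\ge1$ and all small $\varepsilon$, that
$$
\sup_{\|b\|=1}\mathbb P(b^\top\mathcal Mb\le\varepsilon^2)\le C_l\,\varepsilon^l. \tag{7}
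$$

Now $b^\top\mathcal Mb$ is the squared $L^2[0,1]$ norm of the Gaussian process $b^\top\psi(1-s)u^2(s)$. Write this process as $\mu+\lambda X$, with mean $\mu$ and $\lambda=\|k\|$. If $\lambda=0$, take $X=0$. If $\lambda>0$, the covariance of $X$ depends continuously on $(b,\Lambda,f,k/\lambda,\theta)$. These parameters stay in a compact set on which $b^\top\psi$, $f$ and $(k/\lambda)U_0$ are nonzero analytic functions.

Convolution with a nonzero analytic kernel is injective on $L^2[0,1]$, since repeated differentiation gives a Volterra equation of the second kind. So the covariance of $X$ has infinite rank throughout the compact set, and its $2l$-th eigenvalue is bounded below there.

If $\lambda\ge\sqrt\varepsilon$, the density of the first $2l$ principal coordinates bounds the probability in (7) by $C(\varepsilon/\lambda)^{2l}\le C\varepsilon^l$. If $\lambda<\sqrt\varepsilon$, then $\|g\|\ge1/2$, so $\|\mu\|_{L^2}\ge c$ by compactness. Markov's inequality then gives the bound $C\lambda^{2l}\le C\varepsilon^l$. This proves (7), and Lemma 2 applies. ∎

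## 4. Convergence Analysis

To answer **Q2** with Lemma 1, the learner must locate enough quiet pairs of the unknown $G$ to determine all of $p_G$.

**Definition 3 (Frame).** A *probe* is a quiet pair $z=(u,\nu)$ together with $(\xi,\eta)\in\ker J_z$ of norm at most $1$. Its *response* is $a=G(u,\eta)\in\mathbb R^q$. A *frame* is a list of $m^2+q^2$ probes, indexed by $r$ and with repetitions allowed, such that:

- **(F0)** every $J_{z_r}$ is onto;
- **(F1)** a matrix $H$ with $\nu_r^\top Hu_r=0$ for all $r$ lies in $\operatorname{span}\{G_i\}$;
- **(F2)** a symmetric matrix $S$ with $a_r^\top Sa_r=0$ for all $r$ is zero.

Condition (F0) makes the $G_i$ linearly independent. The *quality* of a frame is the least nonzero singular value among the maps $J_{z_r}$, $H\mapsto(\nu_r^\top Hu_r)_r$ and $S\mapsto(a_r^\top Sa_r)_r$. It is invariant under rotations. If frames exist, compactness gives one of maximal quality.

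**Lemma 3 (Stability of frames).** Suppose $G^0$ has a frame.

(a) Every tuple near a rotation of $G^0$ has a frame of quality at least $c$.

(b) If $G$ is near $G^0$ and $p_{G'}$ is near $p_{G^0}$, then some rotation of $G$ is within $C\|p_G-p_{G'}\|$ of $G'$.

*Proof.* By (F0) and the implicit function theorem, the probes can be moved continuously with the tuple. This gives (a).

For (b), first suppose $p_{G'}=p_{G^0}$. Then $G'(z_r)=0$, so $G'=SG^0$ by (F1). Evaluating at $(u_r,\eta_r)$ and using (F2) gives $S^\top S=I$.

Now take sequences $G\to G^0$ and $p_{G'}\to p_{G^0}$ that violate the bound with $C\to\infty$. Rotate $G'$ to be as near to $G$ as possible. The $G'$ are bounded, because $\|G'\|^2=\sum_{i,j}p_{G'}(\mathbf e_i,\mathbf e_j)$. By the preceding paragraph, $G'-G\to0$.

Let $E$ be a limit of $(G'-G)/\|G'-G\|$. Then $E(z)^\top G^0(z)=0$ for all $z$. By the choice of rotation, $E$ is also orthogonal to $SG^0$ for every skew-symmetric $S$. Differentiating the first identity at $z_r$ and using (F0) gives $E(z_r)=0$. So $E=SG^0$ by (F1), and $S$ is skew-symmetric by (F2). Hence $E=0$, which contradicts $\|E\|=1$. ∎

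The learner divides $[0,T]$ into a number of blocks that depends only on $m$ and $q$. Each block has $N\asymp1/h$ periods, and the block length $Nh$ converges. To *measure* $p_G(u,\nu)$, it holds $u$ for one block and computes
$$
\hat p(u,\nu)=\frac1{Nh}\sum_j(\nu^\top\Delta_jw)^2=p_G(u,\nu)\,\big(1+O_P(\sqrt h)\big). \tag{8}
$$
The last factor is $\chi_N^2/N$ conditionally on the past. The error is relative, so measurements near a quiet pair are very accurate.

**Stage 1.** Hold in turn the inputs $0$, $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$. Recover a biquadratic form $\hat p$ by polarization, and let $G^1$ minimize $\|p_{G^1}-\hat p\|$. Obtain $(\hat A,\hat B)$ by least squares from
$$
x(t_j)-x(0)\approx A\,h\sum_{i<j}x(t_i)+B\,v(t_j),\qquad v(t)=\int_0^tu\,ds+w(t)-w(0).
$$
If $G^1$ has no frame, set $\hat G=G^1$ and skip Stages 2 and 3.

**Stage 2.** Choose a frame of $G^1$ of maximal quality, with derivatives $J_r$. By measurements (8), form the vectors $\hat b_r\in\mathbb R^q$ with entries
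$$
\hat b_{ri}=\frac{\hat p(z_r+\sqrt h\,J_r^+\mathbf e_i)-\hat p(z_r-\sqrt h\,J_r^+\mathbf e_i)}{4\sqrt h}.
$$
Set $(u_r',\nu_r')=z_r-J_r^+\hat b_r$. Fit $E(z_r)\approx\hat b_r$ by least squares, over tuples $E$ whose matrices are orthogonal to all $G^1_i$. Put $G^2=G^1+E$.

**Stage 3.** Multiply every $(\xi_r,\eta_r)$ by $\min\{1,(\bar K/\|\hat B^+\|)^{1/2}\}$, so that the gain bound holds. For each $r$, run the block of Lemma 1 with $(u_r',\nu_r',\xi_r,\eta_r)$ and $L=\hat B^+$. Call the statistic (4) $\hat c_r$. With $\hat a_r=G^2(u_r',\eta_r)$, fit a symmetric $\hat S$ to $\hat a_r^\top\hat S\hat a_r\approx\hat c_r$ by least squares. Set $\hat G=\hat S^{1/2}G^2$.

**Output.** Return the limit $(\hat P,\hat K)$ of PI for $(\hat A,\hat B,\hat G)$, started at $K_{\rm init}$.

The selections are semialgebraic and can be made measurably. If a step is undefined, the output is arbitrary.

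**Theorem 2 (Upper bounds).** Under Assumption 1, the learner that uses Stage 1 alone has rate $\sqrt h$. If $G$ has a frame, the full learner has rate $h$.

*Proof.* Take $h\to0$ and true plants converging to the given one. We write $(A,B,G)$ for the current true plant.

*Drift.* Put $\mathcal I(t)=\int_0^tx\,ds$. Then
$$
\mathcal I(t_j)-h\sum_{i<j}x(t_i)=\sum_{i<j}\int_{t_i}^{t_{i+1}}(t_{i+1}-s)\,dx(s)=O_{L^2}(h).
$$
Drive all plants by the same $W$. The Gram matrix of the regressors, multiplied by $h$, converges in probability to the $L^2$ Gram matrix of $(\mathcal I,v)$ for the limiting plant. We claim that this limit is almost surely nonsingular.

Suppose $\alpha^\top\mathcal I+\beta^\top v\equiv0$ on a path. Then $\beta^\top w$ has finite variation. Almost surely, no nonzero combination of the coordinates of $W$ has finite variation on a block. So $\beta^\top w$ is constant, and $\alpha^\top x+\beta^\top u=0$ almost everywhere. Since $x$ is continuous and the jumps of $u$ span $\mathbb R^m$, we get $\beta=0$ and $\alpha^\top x\equiv0$.

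By (1), the pair $(A^\top\alpha,B^\top\alpha)$ then satisfies the same relation as $(\alpha,\beta)$. Iterating gives $\alpha^\top A^kB=0$ for all $k$, so $\alpha=0$. This proves the claim, and
$$
(\hat A,\hat B)=(A,B)+O_P(h).
$$
By (8), we also have $p_{G^1}=p_G+O_P(\sqrt h)$.

*Quiet pairs.* Assume now that the limiting tuple has a frame. By Lemma 3, some rotation $\tilde G$ of $G$ satisfies $\tilde G-G^1=O_P(\sqrt h)$. The chosen frame has quality at least $c$ with probability tending to one. Put $b_r=\tilde G(z_r)=O_P(\sqrt h)$. For $\zeta=O_P(\sqrt h)$,
$$
\tilde G(z_r+\zeta)=b_r+J_r\zeta+O_P(h). \tag{9}
$$
By (8), the two measurements in $\hat b_{ri}$ equal $\|b_r\pm\sqrt h\,\mathbf e_i\|^2+O_P(h^{3/2})$. Hence $\hat b_r=b_r+O_P(h)$, and (9) gives $\tilde G(u_r',\nu_r')=O_P(h)$.

Decompose $\tilde G=SG^1+E^*$, with the matrices of $E^*$ orthogonal to all $G^1_i$. Then $S-I$ and $E^*$ are $O_P(\sqrt h)$, and $E^*(z_r)=b_r$. The quality bound gives $E=E^*+O_P(h)$. Therefore
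$$
\tilde G=SG^2+(E^*-E)+(I-S)E=SG^2+O_P(h).
$$

*Noise intensities.* Since $J_r(\xi_r,\eta_r)=0$, we have $\tilde G(u_r',\eta_r)+\tilde G(\xi_r,\nu_r')=O_P(\sqrt h)$. The hypotheses of Lemma 1 are invariant under rotations. They thus hold, conditionally on the past, on events of probability arbitrarily close to one. Consequently
$$
\hat c_r=p_G(u_r',\eta_r)+O_P(h)=\hat a_r^\top S^\top S\,\hat a_r+O_P(h).
$$
Up to a common factor bounded away from zero, the $\hat a_r$ are within $O_P(\sqrt h)$ of the responses of the frame. The quality bound gives $\hat S=S^\top S+O_P(h)$, and so $p_{\hat G}=p_G+O_P(h)$.

*Riccati equation.* The derivative of $\mathcal T$ at $P^*$ is the invertible operator $\mathcal L_{K^*}$. By the implicit function theorem and uniqueness in (2), $(P^*,K^*)$ is locally Lipschitz in $(A,B,p_G)$. With probability tending to one, $K_{\rm init}$ is admissible for the fitted plant, so PI converges to its optimum. Both rates follow. ∎

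**Theorem 3 (Lower bound).** Let Assumption 1 hold. Suppose either that $G$ is rigid, or that learners are restricted to $K_j=0$ for all $j$. There are $c,c'>0$ such that, for all small $h$ and every learner,
$$
\max_{\theta\in\{1,\,1+c'\sqrt h\}}\ \mathbb P_{(A,B,\theta G)}\Big(\|\hat P-P^*(A,B,\theta G)\|\ge c\sqrt h\Big)\ge\frac14 .
$$
The same holds for $\hat K$ and $K^*$. In particular, no learner has a rate $o(\sqrt h)$.

*Proof.* If $K_j=0$, the observation in one period is Gaussian, of dimension at most $n+m$. Its mean does not depend on $\theta$, and its covariance is proportional to $\theta^2$. So the conclusion of Theorem 1 holds under either hypothesis.

Conditioning successively on the past shows that the Hellinger affinity of the two full experiments is at least $(1-C(\tau+h)^2)^{T/h}$. For $\tau=c'\sqrt h$ with $c'$ small, their total variation distance is at most $1/2$. By Le Cam's two-point argument, it remains to show that $P^*$ and $K^*$ have nonzero derivatives in $\theta$.

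Drop the stars, and let a dot denote the derivative with respect to $\theta^2$ at $1$. From (2),
$$
\mathcal L_K\dot P+K^\top\Sigma_PK=0 .
$$
Here $\Sigma_P\succeq0$ is nonzero and $K$ has rank $m$. So $\dot P\succeq0$ and $\dot P\ne0$.

Put $S=R+\theta^2\Sigma_P$, so that $\dot S=\Sigma_P+\Sigma_{\dot P}\ne0$. We have
$$
A^\top P+PA+Q=K^\top SK,\qquad B^\top P=SK. \tag{10}
$$
Choose an imaginary $\lambda$ outside the spectrum of $A$. Set $V=(\lambda I-A)^{-1}B$ and $F=I+KV$. From (10) we obtain Kalman's return difference identity
$$
F^{\mathsf H}SF-S=V^{\mathsf H}QV\succ0 .
$$
Thus every eigenvalue of $F$ has modulus greater than $1$. If $\dot K=0$, then $(\dot P,\dot S)$ satisfies (10) with $Q=0$, so $F^{\mathsf H}\dot SF=\dot S$. This gives $\dot S=(F^{-k})^{\mathsf H}\dot SF^{-k}\to0$, a contradiction. ∎

**Remark 1.** The learner need not know which case it faces. Rigidity is an open condition. It depends only on $p_G$, whose Hessian at a quiet pair is $2J_z^\top J_z$. A rigid tuple has only zero responses, and hence no frame. At a rigid plant, the full learner therefore stops after Stage 1 with probability tending to one, and attains the optimal rate $\sqrt h$.

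## 5. Classification Results

To answer **Q3**, we show that almost every $G$ is rigid or has a frame. The main step is to realize (F2). In this section probes may be complex and unnormalized, with $u,\nu\ne0$. A probe is *regular* if $J_z$ is onto.

**Lemma 4 (Spanning responses).** If $1\le q\le2m-3$, some complex $G$ has regular probes whose matrices $aa^\top$ span the symmetric $q\times q$ matrices.

*Proof.* Deleting components of $G$ preserves the property, so let $q=2m-3$. Write $u=(1,y_0,y_2,\dots,y_{q-1})$ and $\nu=(1,y_1,y_3,\dots,y_q)$. For parameters $\epsilon_2,\dots,\epsilon_q$, let the components of $G(u,\nu)$ be
$$
y_1-y_0,\qquad y_k-y_{k-1}(\epsilon_ky_k+y_{k-2})\quad(2\le k\le q).
$$
Each product couples indices of opposite parity, so these define bilinear forms. They vanish on the rational curve
$$
y_0=y_1=t,\qquad y_k=\frac{y_{k-1}y_{k-2}}{1-\epsilon_ky_{k-1}} .
$$
The Jacobian in $y_1,\dots,y_q$ is triangular and is invertible for small $t$. So $(u,\nu,u',\nu')$ is then a regular probe. Its response $a=G(u,\nu')=-G(u',\nu)$ is
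$$
a_1=1,\qquad a_k=\pm\frac{y_{k-2}\,y_{k-1}'}{1-\epsilon_ky_{k-1}} .
$$

We prove by induction on $k$ that the rational functions $a_ia_j$, $i\le j\le k$, are linearly independent for a dense set of $(\epsilon_2,\dots,\epsilon_k)$. Independence is the nonvanishing of a determinant that is rational in the parameters and evaluation points, so one good parameter value suffices. The case $k=1$ is clear.

Suppose $\epsilon_2=\dots=\epsilon_{k-1}=0$. For $1\le i<k$ we then have $y_i=t^{f_i}$ and $a_i=\pm f_{i-1}t^{f_i-1}$, where $f_0=f_1=1$ and $f_i=f_{i-1}+f_{i-2}$. The equation $y_{k-1}=1$ has $f_{k-1}$ simple roots, at which $y_{k-2}\ne0$. Since $1=f_1<\dots<f_{k-1}$, the Vandermonde determinant shows that the values of $\tilde a=(a_1,\dots,a_{k-1})$ at these roots span $\mathbb C^{k-1}$.

These facts persist at the nearby roots for small parameters. Choose small parameters that also satisfy the induction hypothesis, and set $\epsilon_k=1$. At each of these roots, $a_k$ has a simple pole and $\tilde a$ is finite. Consider a relation
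$$
\alpha\,a_k^2+a_k\,\beta^\top\tilde a+\tilde a^\top S\tilde a\equiv0,\qquad S=S^\top.
$$
The double poles give $\alpha=0$. The simple poles then give $\beta=0$, and the induction hypothesis gives $S=0$. This completes the induction. Evaluating at finitely many small $t$ proves the lemma. ∎

We use Bertini's theorem in the following form (Harris, 1992, Lectures 17–18). Let $X$ be a smooth irreducible complex projective variety that spans its ambient space, and let $q<\dim X$. For $q$ linear forms outside a proper algebraic set, their common zero space meets $X$ transversally, in an irreducible variety that spans this zero space.

**Theorem 4 (Dichotomy).** Fix $m,q\ge1$. For Lebesgue-almost every $G$, and all $A,B,Q,R$ satisfying Assumption 1:

(a) If $Z(G)$ is infinite, $G$ has a frame and the rate $h$ is attained.

(b) If $Z(G)$ is finite, $G$ is rigid and the optimal rate is $\sqrt h$.

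For $q\ge2m-2$, case (b) holds. For $q\le2m-3$, case (a) holds if and only if the noise covariance $U(u)U(u)^\top$ is singular for some $u\ne0$.

*Proof.* For $u,\nu\neq0$, the map $G\mapsto G(u,\nu)$ is onto. By Sard's theorem, for almost every $G$ the derivative $J_z$ is onto at every quiet pair. Its rank is at most $2m-2$. If $q\ge2m-2$, then either $Z(G)$ is empty or every kernel has dimension $2$. So $G$ is rigid.

Let $q\le2m-3$. Apply Bertini's theorem to the projective variety of rank-one matrices $\nu u^\top$, which has dimension $2m-2$. For complex $G$ outside a proper algebraic set, we obtain:

1. All complex probes are regular, and they form a connected complex manifold $\mathcal P$. Indeed, $\mathcal P$ is a vector bundle over a $(\mathbb C^\times)^2$-bundle over a smooth irreducible variety.
2. A matrix $H$ with $\nu^\top Hu=0$ on $\mathcal P$ lies in $\operatorname{span}\{G_i\}$.

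The tuples with the property of Lemma 4 form a constructible set, by Chevalley's theorem. This set is nonempty, and it is open in the usual topology by the implicit function theorem. Its complement therefore lies in a proper algebraic set, and we may also assume:

3. The matrices $aa^\top$ over $\mathcal P$ span the symmetric matrices.

Almost every real $G$ has these three properties. If $Z(G)$ is empty, $G$ is rigid. Otherwise $Z(G)$ is a manifold of dimension $2m-2-q\ge1$, and $\mathcal P$ has a real point.

The equations of $\mathcal P$ are real and have a surjective derivative. Near that point, $\mathcal P$ is thus the graph of a holomorphic map that is real on real arguments. A polynomial vanishing on all real probes vanishes on this graph, and hence on the connected manifold $\mathcal P$. Properties 2 and 3 therefore hold for the real probes alone. Selecting at most $m^2+q^2$ of them and normalizing gives a frame.

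The rates now follow from Theorems 2 and 3. Finally, $U(u)U(u)^\top$ is singular for some $u\ne0$ exactly when $Z(G)$ is nonempty. ∎

A bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^q$ without quiet pairs is called *nonsingular* in topology. Its existence requires $\binom qk$ to be even whenever $q-m<k<m$ (Hopf, 1941). For $q=m$, such a map exists exactly when $m\in\{1,2,4,8\}$ (Bott and Milnor, 1958; Kervaire, 1958).

**Corollary 1 (Exceptional dimensions).**

(a) If $q<2^{\lceil\log_2m\rceil}$, the rate $h$ is attained for almost every $G$.

(b) Let $q=m$. If $m\notin\{1,2,4,8\}$, the rate $h$ is attained for almost every $G$. If $m\in\{1,2,4,8\}$, the optimal rate is $\sqrt h$ on a nonempty open cone of tuples $G$.

*Proof.* For (a), let $2^{j-1}<m\le2^j$, so that $q\le2^j-1\le2m-3$. A nonsingular map could be padded with zeros to have $2^j-1$ components. This violates Hopf's condition, since $\binom{2^j-1}{2^{j-1}}$ is odd. So $Z(G)$ is never empty, and Theorem 4 applies.

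For (b), if $m\notin\{1,2,4,8\}$, then $m\le2m-3$ and again $Z(G)$ is never empty. In the four remaining dimensions, multiplication of real numbers, complex numbers, quaternions or octonions is nonsingular. Nonsingularity is open and invariant under scaling, and it implies rigidity. ∎

For any controllable $(A,B)$, all small $G$ are mean-square stabilizable. The cone in (b) therefore contains an open set of tuples allowed by Assumption 1.

**Example (Sensorimotor control).** The planar arm studied by Cao et al. (2024) has $m=q=2$ and
$$
G(u,\nu)=\big(u_x(c_1\nu_x+c_2\nu_y),\ u_y(c_2\nu_x+c_1\nu_y)\big).
$$
If $c_1^2\neq c_2^2$, a linear change of $\nu$ turns this into $(u_x\nu_x,\,u_y\nu_y)$. Up to signs, the quiet pairs are $(\mathbf e_1,\mathbf e_2)$ and $(\mathbf e_2,\mathbf e_1)$. At the first, $J_z(\xi,\eta)=(\eta_x,\xi_y)$, and the second is symmetric. So $G$ is rigid. Under Assumption 1, no learner can reproduce the $O(h)$ rate of the averaged equations from one trajectory of this plant.

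## 6. Conclusion and Discussion

Whether one trajectory can match the $O(h)$ accuracy of averaged ADP is decided, for almost every plant, by the real zeros of its noise map. Along a curve of zeros, linear feedback turns a quiet direction into an integrator that cancels the leading error of the realized variance. If the zeros are absent, or isolated and nondegenerate, the limit $\sqrt h$ holds against every learner of Definition 1.

Several limitations remain. We do not claim that $h$ is the best rate for plants with a frame, and the opening example shows that special structure can give more. A null set of tuples is undecided, including diagonal noise with $m\ge3$. Our learner fits the plant before running PI, and we give no complexity bound for choosing its frame. Its gains need not be stabilizing during the finite experiment. State-dependent noise and measurement errors are not covered.
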